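# Trading Labeled for Unlabeled Data in Learning with Augmented Classes: Minimax Rates up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning with augmented classes (LAC), labeled data cover $K$ known classes, while unlabeled data and test instances may also come from new classes. We ask which pairs of labeled and unlabeled sample sizes suffice for a given hypothesis class. Under the class shift condition, we determine the minimax expected excess 0-1 risk as a joint function of the two sample sizes and a bound $\eta$ on the training and testing error of some hypothesis. The result holds for every class of finite Natarajan dimension that meets a three-point non-degeneracy condition. It is tight up to a factor $O(\log(2K)\log^2(1/\epsilon))$ at error level $\epsilon$.

The rate is governed by a sequence of combinatorial parameters, which we call the novelty profile. Essentially every non-increasing sequence arises as a profile. The learner is given $\eta$ and the mixture proportion, and it does not need the latter when $\eta=0$. The results are statistical, and we make no claim about running time.

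## 1. Introduction

A deployed classifier may meet classes that were absent from its training set. Labeled examples of the known classes can be collected in advance, but data containing the new classes arrive only after deployment, and without labels. It is therefore useful to know how far one kind of data can replace the other.

This setting is learning with augmented classes (Da et al., 2014). Zhang et al. (2019) modeled it by the *class shift condition* and derived an unbiased estimator of the testing risk from $n_l$ labeled and $n_u$ unlabeled examples. For kernel classifiers, they bounded the surrogate estimation error by $O(K/\sqrt{n_l}+K/\sqrt{n_u})$.

A bound of this additive form gives each sample its own threshold, so it cannot express an exchange between them. Yet some hypothesis classes need no unlabeled data, while others need them however many labels are available. To our knowledge, the behavior between these extremes has not been characterized, even for one known class and no noise.

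We show that it is determined by counting. Let $s_k$ be the largest number $m\ge 2k$ of labeled examples among which the class can relabel exactly $k$ as new, keeping all the other labels, in at least $(m/k)^k$ ways. Let $v$ be the largest number of examples of which *every* subset can be relabeled in this way, and let $d$ be the Natarajan dimension. Suppose that some hypothesis has testing error at most $\eta$ and training error at most $2\eta$. If $3\le v\le d<\infty$ and the mixture proportion is known, then up to logarithmic factors the minimax excess risk is $\min\{1,\Gamma\}$, where

$$
\Gamma=\frac d{n_l}+\sqrt{\frac{\eta d}{n_l}}+\min\Big\{\eta,\sqrt{\frac{\eta v}{n_u}}\Big\}+T,
\qquad
T=\sup_{k\ge1}\ \min\Big\{\frac k{n_u},\ \frac{s_k}{n_l}+\frac{\eta s_k}{k}\Big\}.
\tag{1}
$$

The first two terms form the usual supervised rate. The other two are the cost of never seeing a labeled example of a new class. When $\eta=0$, we have $T\le\epsilon$ exactly when

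$$
\text{for every }k:\qquad n_u\ge k/\epsilon\quad\text{or}\quad n_l\ge s_k/\epsilon .
$$

Each $k$ thus poses one obstacle, and either sample can remove it.

Our contributions are as follows.

1. We introduce the novelty profile $(s_k)$ and prove a container theorem for it.
2. We give an algorithm that exploits the trade-off without using the profile or the mixture proportion. When $\eta=0$, it has no parameters.
3. Under the conditions above, we prove upper and lower bounds that match (1) up to logarithmic factors. We also show that essentially every monotone trade-off occurs.

Section 2 discusses related work and Section 3 states the problem. Section 4 presents the profile and the algorithm, Section 5 gives the guarantees, and Section 6 works out examples. The main proofs are in the appendices.

## 2. Related Work

For $K=1$, LAC is positive-unlabeled (PU) learning (Denis, 1998; du Plessis et al., 2014), which is closely related to semi-supervised novelty detection (Blanchard et al., 2010). In the realizable case, Liu et al. (2002) showed that $\tilde O(d/\epsilon)$ examples of each kind suffice.

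The closest work is that of Mansouri and Ben-David (2025). In the realizable case, they proved that $\Omega(d/\epsilon)$ labeled examples are necessary. They also gave an unlabeled lower bound in terms of a *claw number*, which can be much smaller than $d$. In the unrestricted agnostic case with a known prior, they showed that order $d/\epsilon^2$ examples of each kind are necessary. These bounds treat each sample separately. Formula (1) describes the joint region, at every level of $\eta$ and for any number of known classes.

At $n_u=0$ and $\eta=0$, PU learning becomes positive-only learning (Natarajan, 1987; Kivinen, 1995). It is governed by a centered version of the star number (Hanneke and Yang, 2015; Hanneke, 2024), which is our $s_1$. Ben-David et al. (2026) treat proper learners in that model. Li et al. (2026) study supervised multiclass rates as a function of the best achievable error.

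We use several existing ideas:

- Counting traces of small size underlies shallow-cell complexity (Chan et al., 2012).
- Encoding a set by a short fingerprint comes from the container method (Balogh et al., 2015; Saxton and Thomason, 2015).
- Our potential function resembles the shattering probabilities of Hanneke (2012) and Goel et al. (2023).
- Our algorithm combines the selection rule of Liu et al. (2002) with the leave-one-out principle of Haussler et al. (1994).

The square-root terms in (1) follow mostly from standard arguments. The main work concerns $T$.

## 3. Problem Statement

**LAC Problem.** Let $\mathcal Y=[K]\cup\{nc\}$, where $nc$ stands for all the new classes. The training distribution $P_{tr}$ lives on $\mathcal X\times[K]$, and $P_{new}$ lives on $\mathcal X\times\{nc\}$. The class shift condition states that

$$P_{te}=\theta P_{tr}+(1-\theta)P_{new},\qquad 0<\theta\le1 .$$

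The learner receives two independent i.i.d. samples. The sample $D_L$ has $n_l\ge1$ examples from $P_{tr}$. The sample $D_U$ has $n_u\ge0$ instances from the marginal $U$ of $P_{te}$. The risk of a possibly randomized classifier $g$ is $R(g)=P_{te}(g(x)\ne y)$.

Fix a class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ and $\eta\in[0,1]$. Let $\mathcal P(\eta)$ be the set of problems in which some $h^*\in\mathcal H$ satisfies

$$R(h^*)\le\eta,\qquad P_{tr}(h^*(x)\ne y)\le2\eta .$$

The second condition follows from the first when $\theta\ge1/2$, and $\mathcal P(1)$ contains every problem. The minimax excess risk is

$$
\mathcal E(n_l,n_u,\eta)=\inf_{\text{learners}}\ \sup_{\mathcal P(\eta)}\Big(\mathbb E R(g)-\inf_{h\in\mathcal H}R(h)\Big).
$$

Here learners know $\mathcal H$, $\eta$ and $\theta$, and they may output classifiers outside $\mathcal H$.

**Notations.** We say that $h$ *flags* $x$ if $h(x)=nc$. The Natarajan dimension $d$ is the largest number of instances, each assigned two distinct labels from $\mathcal Y$, on which $\mathcal H$ realizes every choice between those labels. We assume $1\le d<\infty$.

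The letters $C$ and $c$ denote positive universal constants, and logarithms are natural. We set $a/0=\infty$ for $a>0$. The minimum in the third term of $\Gamma$ is $0$ when $\eta=0$. Suprema are assumed measurable, which is automatic for countable $\mathcal X$.

## 4. Our Proposal

### 4.1 The Novelty Profile

**Definition 1 (Novelty Profile).** Let $W=((x_i,y_i))_{i\le m}$ be a sequence in $\mathcal X\times[K]$, with repetitions allowed. A set $A\subseteq[m]$ is *detachable* if some $h\in\mathcal H$ satisfies

$$h(x_i)=nc\ \ (i\in A),\qquad h(x_i)=y_i\ \ (i\notin A).$$

For $k\ge1$, let $s_k$ be the supremum of all $m\ge2k$ for which some sequence of length $m$ has at least $(m/k)^k$ detachable sets of size $k$. Set $s_k=0$ if there is no such $m$. Let $v$ be the largest length of a sequence all of whose subsets are detachable.

If $s_k=\infty$, the $k$-th term of $T$ is $k/n_u$.

Clearly $v\le d$. Moreover, when $v\ge1$,

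$$s_k=0\qquad\text{for all }k\ge5v. \tag{2}$$

To see this, note that the detachable sets of a sequence form a family of VC dimension at most $v$. Sauer's lemma therefore gives $(m/k)^k\le(em/v)^v$. With $m\ge2k$ and $u=k/v\geq 5$, this would imply $2^{u-1}\le eu$, which is false.

### 4.2 Controlling False Flags

For the 0-1 loss, the identity behind the unbiased estimator of Zhang et al. (2019) reads

$$R(h)=U(h\ne nc)+\theta\big(P_{tr}(h\ne y)+P_{tr}(h=nc)-1\big). \tag{3}$$

Let $\widehat R$ be its empirical version. Among hypotheses that fit $D_L$ perfectly, minimizing $\widehat R$ means flagging as many unlabeled instances as possible. We must therefore bound the number of *known-class* instances that such a hypothesis can flag.

The next proposition is the combinatorial step. It places each flaggable set inside a small container determined by a few of its elements.

**Proposition 1.** *Let $k\ge2$, $s_k<\infty$ and $m=2(s_k+k)$. Let $W$ be a sequence of $N$ examples in $\mathcal X\times[K]$, let $a\ge1$, and suppose $32am/k\le\sigma<N$. Call $A\subseteq[N]$ admissible if some $h\in\mathcal H$ flags all of $A$ and misclassifies at most $a$ positions of $W$ in total.*

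*Then there is a map $G$, from subsets of $[N]$ to subsets of size at most $\sigma$, with the following property. Every admissible $A$ contains a set $S$ with*

$$|S|\le k\lceil32\log(N/\sigma)\rceil$$

*such that $A\subseteq G(B)$ whenever $S\subseteq B\subseteq A$.*

For an integer $b\ge0$, let $\mathcal H_b$ be the set of hypotheses with at most $b$ errors on $D_L$. Draw $n$ further examples from $P_{tr}$, and define

$$\Phi(n)=\mathbb E\max_{h\in\mathcal H_b}\#\{\text{further examples flagged by }h\},$$

where an empty maximum is $0$.

**Proposition 2.** *Let $0<\epsilon\le1/2$, $\Lambda=\log(e/\epsilon)$, $k\ge1$, $s_k<\infty$ and $m=2(s_k+k)$. For every $P_{tr}$ and every $n\ge1$, if*

$$n\ge\frac{C(k-1)\Lambda^2}{\epsilon},\qquad n_l\ge\frac{Cm\Lambda^2}{\epsilon},\qquad b\le\frac{\epsilon kn_l}{Cm},$$

*then $\Phi(n)\le8\epsilon n$.*

The requirement on $n$ involves neither $d$ nor $v$. The proposition can thus apply to unlabeled samples that are far too small for uniform convergence over $\mathcal H$.

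### 4.3 Implementation

Such a small sample may not identify any good member of $\mathcal H$. We avoid this difficulty by adding the test instance to the unlabeled sample before optimizing.

**Algorithm 1**

*Require:* $D_L$, $D_U$, a tolerance $b$ and a test instance $x$.

1. Let $h_0\in\mathcal H$ minimize the number of errors on $D_L$.
2. Append $x$ to $D_U$. Each $h\in\mathcal H_b$ flags a subset of these $n_u+1$ positions. Choose $F$ uniformly among the largest such subsets. Set $F=\emptyset$ if $\mathcal H_b$ is empty.
3. Predict $nc$ if the position of $x$ lies in $F$. Otherwise predict $h_0(x)$.

## 5. Theoretical Analysis

### 5.1 Upper Bounds

**Theorem 1.** *Let $0<\epsilon\le1/2$ and $\Lambda=\log(e/\epsilon)$. Run Algorithm 1 with $b=0$ if $\eta=0$, and with $b=\lceil12\eta n_l+2\Lambda\rceil$ otherwise. Suppose that some $k\ge1$ with $s_k<\infty$ satisfies*

$$
n_u\ge\frac{C(k-1)\Lambda^2}{\epsilon},\qquad
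n_l\ge\frac{C(s_k+k+d\log(2K))\Lambda^2}{\epsilon},\qquad
\eta\le\frac{\epsilon k}{C(s_k+k)} .
$$

*Then $\mathbb ER(g)\le25\epsilon$ for every problem in $\mathcal P(\eta)$.*

The algorithm is not told $k$, so it attains all of these guarantees at once. To reach an excess risk smaller than $\eta$, we use the unbiased estimator itself.

**Theorem 2.** *Let $v\ge1$ and $0<\beta\le1/2$. Let $\hat h$ minimize $\widehat R$ over $\mathcal H$, using the true $\theta$. If*

$$\min\Big\{\frac{n_l}d,\frac{n_u}v\Big\}\ge\frac{C\log(2K)\log(e/\beta)}{\beta},$$

*then $\mathbb ER(\hat h)-\inf_{\mathcal H}R\le C(\sqrt{\eta\beta}+\beta)$ for every problem in $\mathcal P(\eta)$.*

### 5.2 Lower Bound

**Theorem 3.** *If $v\ge3$, then $\mathcal E(n_l,n_u,\eta)\ge c\min\{1,\Gamma\}$. This remains true when the problems are restricted to finite supports and to $\theta\ge1/2$.*

### 5.3 Overview of Theoretical Results

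Combining the three theorems gives the main result.

**Theorem 4.** *Let $3\le v\le d<\infty$. For all $n_l\ge1$, $n_u\ge0$ and $\eta\in[0,1]$,*

$$
c\min\{1,\Gamma\}\ \le\ \mathcal E(n_l,n_u,\eta)\ \le\ C\log(2K)\,\Gamma\log^2(e+1/\Gamma).
$$

*The minimax total risk over $\mathcal P(\eta)$ satisfies the same two bounds with $\Gamma$ replaced by $\eta+d/n_l+T$, whether or not the learner knows $\theta$.*

**Remark 1.** When $\eta=0$, Algorithm 1 with $b=0$ attains the upper bound for every such class and every pair of sample sizes. In this case, knowing the mixture proportion improves the minimax risk by at most logarithmic factors.

**Remark 2.** Some logarithmic factor is necessary. Let $K=1$, and let $\mathcal H$ flag any set of at most three natural numbers. For $\eta=0$ and $n_u\ge n_l$, we have $\Gamma=O(1/n_l)$.

Now take $U$ uniform on $N$ points, make one random point new, and let $n_l=\lfloor(N\log N)/2\rfloor$. With probability tending to one, at least two points are missing from $D_L$. They are equally likely to be the new point, so the conditional risk is at least $1/N$. Hence $\mathcal E=\Omega(\log n_l/n_l)$ along this sequence.

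## 6. Examples

### 6.1 An Exchange at Every Scale

Let $K=1$ and $\mathcal X=\{0,1\}^{w\times q}$, with $w\ge3$ and $q\ge2$. For $a\in[q]^w$, let $h_a$ flag $x$ exactly when $x_{j,a_j}=1$ for every row $j$. The new class is thus described by a conjunction of $w$ attributes. Since $|\mathcal H|=q^w$, we have $s_k\le kq^{w/k}$ and $d\le w\log_2q\le kq^{w/k}$.

When $k$ divides $w$, in fact $s_k=kq^{w/k}$. Split the rows into $k$ equal groups. For each group, take the $q^{w/k}$ matrices that have a single one in each row of that group and ones everywhere else. Each $h_a$ flags exactly one matrix from each group, and different $a$ flag different sets.

For each such $k$, Theorems 1 and 3 give the following.

- If $\eta=0$, risk $O(\epsilon)$ is achieved with $n_u=O((k-1)\Lambda^2/\epsilon)$ and $n_l=O(kq^{w/k}\Lambda^2/\epsilon)$.
- If $n_u\le k/\epsilon$ and $n_l\le kq^{w/k}/\epsilon$, then $\mathcal E=\Omega(\epsilon)$.
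- If $n_u\le k/\epsilon$ and $\eta\ge\epsilon q^{-w/k}$, then $\mathcal E=\Omega(\epsilon)$ for every $n_l$.

So $\tilde O(k/\epsilon)$ unlabeled instances reduce the factor $q^w$ in the labeled requirement to $kq^{w/k}$. The last item shows that, when unlabeled data are scarce, even a tiny misspecification can defeat any amount of labeled data.

Other classes give other curves. Up to constant rescaling, any monotone curve is possible.

**Proposition 3.** *For any integers $m_1\ge\dots\ge m_p\ge2p$, there is a class with $K=1$ such that $s_k\ge m_k$ for $k\le p$, $s_k\le60m_{\lceil k/20\rceil}$ for $k\le20p$, and $s_k=0$ for $k>20p$.*

### 6.2 Known-class Labels Can Replace Unlabeled Data

Let each hypothesis assign $K\ge2$ disjoint intervals of the line to the known classes and flag everything else. A detachable singleton must be an extreme example of its class, so $s_1\le2K$. For $\eta=0$, Theorem 1 then requires no unlabeled data.

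If the known labels are merged into one, any point can be placed in a gap between two intervals, so $s_1=\infty$. The minimax risk becomes $\Omega(\min\{1,1/n_u\})$ for every $n_l$.

### 6.3 Minimizing the Unbiased Estimator Is Not Enough

Let $K=1$ and $\mathcal X=\{0\}\cup([p]\times\{\pm1\})$. For $\omega\in\{\pm1\}^p$, let $h_\omega$ flag the points $(i,\omega_i)$. Then $s_1\le2p$ and $d=p$. For $\eta=0$, Algorithm 1 has risk $\tilde O(p/n_l)$ for every $n_u$.

Now put $P_{tr}$ at $0$, let $P_{new}$ be uniform on the points flagged by a random $h_\omega$, and set $1-\theta=\frac12\min\{1,p/n_u\}$. Each pair is absent from $D_U$ with probability at least $1/2$. A learner that outputs a member of $\mathcal H$ must guess on each absent pair. Its expected risk is therefore at least $\frac18\min\{1,p/n_u\}$, for every $n_l$. This applies to every minimizer of $\widehat R$ over $\mathcal H$.

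## 7. Conclusion

For non-degenerate classes of finite Natarajan dimension, $d$, $v$ and the novelty profile determine the minimax excess risk of LAC up to logarithmic factors. The profile specifies when labeled data can replace unlabeled data, at what cost, and how much misspecification the replacement tolerates.

We leave open the exact logarithmic factor and the efficient implementation of Algorithm 1. A margin version of the profile would also be needed to cover kernel classes of infinite Natarajan dimension.

## Appendix A. Proof of Proposition 1

**A density bound.** Draw $m$ i.i.d. examples from any distribution on $\mathcal X\times[K]$. Since $m>s_k$ and $m\ge2k$, fewer than $(m/k)^k$ sets of size $k$ are detachable. By exchangeability,

$$
\Pr\big([k]\text{ is detachable}\big)
\le\frac{(m/k)^k}{\binom mk}
=\prod_{i=0}^{k-1}\frac{1-i/k}{1-i/m}
\le\prod_{i=0}^{k-1}\Big(1-\frac i{2k}\Big)
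\le e^{-(k-1)/4}\le e^{-k/8}.
\tag{4}
$$

The second inequality uses $1-i/k\le(1-i/(2k))^2$ and $m\ge2k$.

Let $V\subseteq[N]$ with $|V|>\sigma$. For a tuple $\tau\in V^j$ with $j\le k$, complete $\tau$ with $k-j$ independent uniform elements of $V$. Let $\varphi_V(\tau)$ be the probability that the entries of the completed tuple form an admissible set. We claim that

$$\varphi_V(\emptyset)\le e^{-k/16}. \tag{5}$$

Draw $m$ independent uniform indices from $V$. If the first $k$ form an admissible set, fix a witness $h$ depending only on them. The other indices avoid all errors of $h$ with probability at least

$$(1-a/\sigma)^m\ge e^{-2am/\sigma}\ge e^{-k/16}.$$

In that event, $[k]$ is detachable in the drawn sequence. Comparing with (4) proves (5).

**The map $G$.** Put $\lambda=e^{1/32}$. On input $B$, start from $V=[N]$. While $|V|>\sigma$, perform the following round.

1. Start with the empty tuple $\tau$.
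2. While $|\tau|<k$ and some $i\in B\cap V$ satisfies $\varphi_V(\tau,i)\le\lambda\varphi_V(\tau)$, append the smallest such $i$. Repetitions are allowed.
3. If $|\tau|=k$, replace $V$ by $\emptyset$. Otherwise replace it by $\{i\in V:\varphi_V(\tau,i)>\lambda\varphi_V(\tau)\}$.

Let $G(B)$ be the final $V$. The average of $\varphi_V(\tau,i)$ over $i\in V$ equals $\varphi_V(\tau)$. By Markov's inequality, each round shrinks $V$ by a factor of at least $\lambda$. There are therefore at most $\lceil32\log(N/\sigma)\rceil$ rounds.

**Correctness.** Run the procedure on an admissible set $A$, and suppose that $A\subseteq V$ at the start of a round. Subsets of $A$ are admissible. So if $\tau$ reached length $k$, then (5) would give

$$1=\varphi_V(\tau)\le\lambda^ke^{-k/16}<1.$$

Hence step 2 stops because no element of $A$ qualifies, and step 3 keeps all of $A$. By induction, $A\subseteq G(A)$.

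Let $S\subseteq A$ consist of all indices appended during this run. Its size obeys the stated bound. Suppose $S\subseteq B\subseteq A$. At every step, the smallest qualifying element of $A$, if there is one, lies in $B$. The runs on $A$ and $B$ therefore coincide, and $G(B)=G(A)\supseteq A$. ∎

## Appendix B. Proof of Proposition 2

The function $\Phi$ is non-decreasing and subadditive.

**The case $k=1$.** Every sequence has at most $\max\{s_1,1\}\le m/2$ detachable singletons, because they remain detachable in the subsequence that they form.

We use the sampling argument of Clarkson and Shor (1989). Keep each example of $D_L$ independently with probability $q=1/(b+1)$, and let $J$ be the number kept. Suppose that some $h\in\mathcal H_b$ flags a fresh example. With probability at least $(1-q)^b\ge1/e$, no error of $h$ is kept. The fresh example is then a detachable singleton among the $J+1$ examples. By exchangeability,

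$$
\Phi(1)\le e\,\mathbb E\frac{m/2}{J+1}\le\frac{em(b+1)}{2(n_l+1)}\le\epsilon .
$$

Subadditivity gives $\Phi(n)\le\epsilon n$.

**The case $k\ge2$.** Set

$$
\beta=\frac{\epsilon}{2e^2},\quad
f=k\lceil32\log(1/\beta)\rceil,\quad
t=f\lceil16\Lambda\rceil,\quad
n_0=\lfloor t/\epsilon\rfloor,\quad
N=n_l+t,\quad
\sigma=\beta N .
$$

Since $t=O(k\Lambda^2)$, the hypotheses with $C$ large enough imply

$$t\le n_0\le\min\{n,N\},\qquad \sigma\ge32(b+t)m/k.$$

So Proposition 1 applies, with $a=b+t$, to every sequence of length $N$. Given an admissible set $A$ of size $t$, enlarge its set $S$ to a set $B\subseteq A$ of size exactly $f$. Then $A\setminus B\subseteq G(B)$. The number of admissible sets of size $t$ is therefore at most

$$Q=\Big(\frac{eN}f\Big)^f\Big(\frac{e\sigma}{t-f}\Big)^{t-f}.$$

Now draw $n_0$ fresh examples, fix $t$ of them, and append these to $D_L$. If some $h\in\mathcal H_b$ flags all $t$, their positions form an admissible set in an i.i.d. sequence of length $N$. By exchangeability, this has probability at most $Q/\binom Nt$.

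We take a union bound and use $\binom{n_0}t/\binom Nt\le(n_0/N)^t$. The probability that some $h\in\mathcal H_b$ flags at least $t$ of the $n_0$ examples is at most

$$
\Big(\frac{en_0}f\Big)^f\Big(\frac{e\beta n_0}{t-f}\Big)^{t-f}
\le\Big(\frac{et}{\epsilon f}\Big)^fe^{-t/2}.
$$

Here we used $t-f\ge t/2$, which makes the second base at most $1/e$. Writing $u=t/f\ge16\Lambda$, the right-hand side equals

$$\exp\big(f(\Lambda+\log u-u/2)\big)\le e^{-3fu/16}\le\epsilon .$$

Thus $\Phi(n_0)\le t+\epsilon n_0\le2t$. Since $n\ge n_0\ge t/(2\epsilon)$, we obtain $\Phi(n)\le\lceil n/n_0\rceil\,2t\le8\epsilon n$. ∎

## Appendix C. Proofs of Theorem 1 and Theorem 2

We use two published results.

**Fact 1** (Ben-David et al., 1995). *The sets $\{(x,y)\in\mathcal X\times\mathcal Y:h(x)\ne y\}$, for $h\in\mathcal H$, form a family of VC dimension at most $Cd\log(2K)$.* Taking $y=nc$ gives the same bound for the flagged regions $\{x:h(x)=nc\}$.

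**Fact 2** (Boucheron et al., 2005, Theorem 5.1, together with Sauer's lemma). *Let a family of sets have VC dimension at most $D$, where $D\ge1$, and let $0<\beta\le1/2$. Let $\widehat P$ be the empirical distribution of at least $CD\log(e/\beta)/\beta$ independent draws from $P$. With probability at least $1-\beta$, every set $S$ in the family satisfies*

$$|\widehat P(S)-P(S)|\le\sqrt{\beta P(S)}+\beta .$$

**Proof of Theorem 1.** For $C$ large enough, Proposition 2 applies with $n=n_u+1$.

We first check that $\Pr(h^*\notin\mathcal H_b)\le\epsilon$. This probability is zero when $\eta=0$. Otherwise, $b$ is at least six times the expected number of errors of $h^*$ on $D_L$, so Chernoff's bound gives $2^{-b}\le\epsilon$.

Among the $n$ unlabeled positions, including the test position, let $I$ be those whose true label is $nc$. Let $F^*$ be those flagged by $h^*$. When $h^*\in\mathcal H_b$, we have $|F|\ge|F^*|\ge|I|-|I\setminus F^*|$, and so

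$$|F\triangle I|=|I|-|F|+2|F\setminus I|\le|I\setminus F^*|+2|F\setminus I|.$$

Given $I$, the examples outside $I$ are i.i.d. from $P_{tr}$. Hence $\mathbb E|F\setminus I|\le\Phi(n)\le8\epsilon n$. Also $\mathbb E|I\setminus F^*|\le\eta n$.

The algorithm treats the $n$ positions symmetrically. The test position therefore lies in $F\triangle I$ with probability $\mathbb E|F\triangle I|/n\le17\epsilon+\eta$.

Any other error requires $h_0$ to misclassify a known-class example. By Facts 1 and 2 with $\beta=\epsilon$, with probability at least $1-\epsilon$,

$$P_{tr}(h_0\ne y)\le2\widehat P_{tr}(h^*\ne y)+3\epsilon\le6\eta+6\epsilon .$$

Altogether, $\mathbb ER(g)\le24\epsilon+7\eta\le25\epsilon$. ∎

For Theorem 2, we must compare $v$ with the VC dimension of the flagged regions. They can differ because the definition of $v$ fixes the known labels.

**Lemma 1.** *If $v\ge1$, the flagged regions have VC dimension at most $Cv\log(2K)$.*

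*Proof.* Suppose that they shatter a set $X_0$ of size $u$. For each $A\subsetneq X_0$, choose $h_A$ that flags exactly $A$ within $X_0$. Let $P_A$ be uniform on $\{(x,h_A(x)):x\in X_0\setminus A\}$.

Apply Proposition 2 to $P_A$ with $k=5v$, $b=0$ and $\epsilon=1/80$. By (2), a labeled sample of size $r=O(v)$ suffices. For large $n$, Jensen's inequality gives

$$\mathbb E\max_{h\in\mathcal H_0}P_A(h=nc)\le\Phi(n)/n\le1/10.$$

So there is a set $L_A\subseteq X_0\times[K]$ of size at most $r$, consistent with $h_A$, such that every hypothesis consistent with $L_A$ flags at most $u/10$ points of $X_0\setminus A$.

Consequently, $L_A=L_B$ implies $|A\triangle B|\le u/5$. A Hamming ball of this radius contains at most $2^{0.73u}$ sets. If $u\le r$, we are done. Otherwise, counting the possible sets $L_A$ gives

$$2^u-1\le2^{0.73u}(euK/r)^r,$$

which implies $u=O(r\log(2K))$. ∎

**Proof of Theorem 2.** Fix any $h'\in\mathcal H$ with $R(h')\le\eta$. By (3),

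$$
\begin{aligned}
R(h)-R(h')={}&U(h\ne nc,\,h'=nc)-U(h=nc,\,h'\ne nc)\\
&+\theta P_{tr}(h\ne y)+\theta P_{tr}(h=nc)-\theta P_{tr}(h'\ne y)-\theta P_{tr}(h'=nc).
\end{aligned}
$$

The same identity holds for $\widehat R$ with empirical measures. Each of the six population terms is at most $R(h)+R(h')$ in absolute value.

Apply Fact 2, using Lemma 1 for the unlabeled terms and Fact 1 for the labeled terms. With probability at least $1-4\beta$, for all $h$, each term differs from its empirical version by at most $\sqrt{\beta(R(h)+R(h'))}+\beta$.

Since $\widehat R(\hat h)\le\widehat R(h')$, the difference $\Delta=R(\hat h)-R(h')$ then satisfies

$$\Delta\le6\sqrt{\beta(\Delta+2\eta)}+6\beta.$$

Hence $\Delta\le C(\sqrt{\eta\beta}+\beta)$. We add $4\beta$ for the failure event and let $R(h')$ tend to $\inf_{\mathcal H}R$. ∎

## Appendix D. Proof of Theorem 3

All problems below have finite support and $\theta\ge1/2$. To show that one lies in $\mathcal P(\eta)$, it therefore suffices to check the testing error. Within each construction, $\theta$ is fixed.

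### D.1 The terms other than $T$

We use Assouad's method. Take an anchor $x_0$ and $p$ pairs $x_i^+,x_i^-$, and draw $\omega$ uniformly from $\{\pm1\}^p$. Fix $\alpha,\gamma\in(0,1]$ and put $w=\alpha/(4p)$. The anchor has testing mass $1-\alpha$ and a fixed known label.

*Construction U.* Take the points from a sequence witnessing $v$, with $p=\lfloor(v-1)/2\rfloor\ge v/4$. At $x_i^\pm$, give testing mass $w$ to its known label and mass $w(1\pm\omega_i\gamma)$ to $nc$. Then $\theta=1-\alpha/2$, and $P_{tr}$ does not depend on $\omega$. Put $n=n_u$.

*Construction L.* Take a Natarajan-shattered set with label pairs $(a(x),b(x))$, where $a$ is always a known label and $b$ is either always known or always $nc$. Such a set exists with size at least $\max\{3,d/2\}$, so we may take $p\ge d/8$. At $x_i^\pm$, give mass $w(1\pm\omega_i\gamma)$ to $b$ and mass $w(1\mp\omega_i\gamma)$ to $a$. Then $\theta$ equals $1$ or $1-\alpha/2$, and $U$ does not depend on $\omega$. Put $n=n_l$.

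In both constructions, the anchor keeps its known label from the witnessing set, so a Bayes classifier belongs to $\mathcal H$. Its risk is at most $\alpha/2$. In Construction L with $\gamma=1$, its risk is zero.

We have $(\sqrt{1+\gamma}-\sqrt{1-\gamma})^2\le2\gamma^2$. So after flipping one $\omega_i$, the laws $P,P'$ of one informative observation satisfy

$$\sum_z\big(\sqrt{P(z)}-\sqrt{P'(z)}\big)^2\le4\alpha\gamma^2/p.$$

If $n\alpha\gamma^2\le p/16$, the two laws of the whole sample are within total variation distance $1/2$. At each of the $2p$ points, the learner then misses the Bayes label with average probability at least $1/4$. Each miss costs at least $w\gamma$. The average excess risk is therefore at least $\alpha\gamma/8$.

In Construction L, take $\gamma=1$ and $\alpha=\min\{1,p/(16n_l)\}$. When $\eta>0$, also take $\alpha=\eta$ and $\gamma=\min\{1,\sqrt{p/(16\eta n)}\}$ in both constructions. These choices bound $\mathcal E$ below by a constant times each of

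$$\min\{1,d/n_l\},\qquad \min\{\eta,\sqrt{\eta d/n_l}\},\qquad \min\{\eta,\sqrt{\eta v/n_u}\}.$$

If $\sqrt{\eta d/n_l}>\eta$, then $\sqrt{\eta d/n_l}\le d/n_l$. Let $\Gamma_0$ be the sum of the first three terms of $\Gamma$. We conclude that

$$\mathcal E\ge c\min\{1,\Gamma_0\}. \tag{6}$$

### D.2 The term $T$

Let $z_i=(x_i,y_i)$, for $i\le m$, be a sequence with $m\ge2k$ that has at least $(m/k)^k$ detachable sets of size $k$. It suffices to prove

$$\mathcal E\ge c\min\Big\{1,\ \frac k{n_u},\ \frac m{n_l}+\frac{\eta m}k\Big\}. \tag{7}$$

Suppose first that $m\le32001k$. By (2), $k<5v\le5d$. The minimum in (7) is then at most a constant times $d/n_l+\min\{\eta,v/n_u\}\le\Gamma_0$, so (7) follows from (6).

Assume from now on that $M=m-1\ge32000k$. There are at least $e^{-k}\binom mk$ detachable $k$-sets, and some index lies in at most a fraction $k/m$ of them. Rename that index $0$ and the others $[M]$. The family $\mathcal F$ of detachable $k$-sets that avoid $0$ satisfies

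$$|\mathcal F|\ge e^{-k}\binom Mk. \tag{8}$$

**The problems.** For any $k$-set $A\subseteq[M]$, let $\theta=1-\alpha$, let $P_{new}$ draw $x_i$ with $i$ uniform in $A$, and let

$$P_{tr}=(1-\alpha)\delta_{z_0}+\frac{\alpha}{|J|}\sum_{i\in J}\delta_{z_i}.$$

We use two versions.

- *Clean:* $J=[M]\setminus A$ and $\alpha=\min\{1/2,\ k/(16n_u),\ M/(32n_l)\}$.
- *Noisy* (for $\eta>0$): $J=[M]$ and $\alpha=\min\{1/2,\ k/(16n_u),\ \eta M/k\}$.

For $A\in\mathcal F$, the detaching hypothesis has risk zero in the clean version, and risk at most $\alpha k/M$ in the noisy version. Both problems thus lie in $\mathcal P(\eta)$, and both have $\inf_{\mathcal H}R\le\alpha/32000$.

**The learner's information.** Reveal the index of every sampled point, and whether it is known or new. Let $I$ be the set of indices seen as new. In the clean version, let $Z\subseteq[M]$ be the set of indices seen as known. In the noisy version, let $Z=\emptyset$. The likelihood depends on $A$ only through the constraints $I\subseteq A$ and $A\cap Z=\emptyset$.

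Let $G\subseteq[M]$ be the indices flagged by the learner's output, after drawing any random predictions. Its risk is at least

$$\frac{\alpha|A\setminus G|}{k}+\frac{\alpha(|G|-k)_+}{2M}. \tag{9}$$

Consider the event

$$\mathcal S=\big\{|I|\le k/4,\ \ |Z|\le M/4,\ \ |A\setminus G|\le k/4,\ \ |G|\le M/1000\big\}.$$

First let $A$ be uniform among *all* $k$-sets. Given the data and $G$, the set $A\setminus I$ is uniform among the subsets of $[M]\setminus(I\cup Z)$ of its size. On $\mathcal S$, this ground set has at least $M/2$ elements, and at least $k/2$ elements of $A\setminus I$ lie in $G$. A union bound gives

$$\Pr(\mathcal S)\le2^k(1/500)^{k/2}.$$

Now let $A$ be uniform on $\mathcal F$. By (8), this multiplies the probability of any event by at most $e^k$. Hence

$$\Pr(\mathcal S)\le\big(2e/\sqrt{500}\big)^k\le1/4 .$$

We also have $\mathbb E|I|\le\alpha n_u\le k/16$. In the clean version, $\mathbb E|Z|\le\alpha(n_l+n_u)\le M/16$. By Markov's inequality, each of the first two conditions in $\mathcal S$ fails with probability at most $1/4$.

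So with probability at least $1/4$, either $|A\setminus G|>k/4$ or $|G|>M/1000$. In either case, (9) is at least $\alpha/4000$. The average risk is thus at least $\alpha/16000$, and the average excess risk is at least $\alpha/32000$.

Taking the better of the two versions proves (7). Taking the supremum over $k$ and $m$, and combining with (6), proves the theorem. ∎

## Appendix E. Proofs of Theorem 4 and Proposition 3

**Proof of Theorem 4.** Theorem 3 gives the lower bound for the excess risk. The total risk is at least the excess risk. It is also at least $\eta/2$ on Construction L with $\alpha=\eta$ and $\gamma=0$. This proves both lower bounds.

For the upper bounds, let $\Psi\ge\max\{\eta,d/n_l,T\}$ be finite, and put

$$k=\min\{\lfloor\Psi n_u\rfloor+1,\ 5v\}.$$

Either $k/n_u>\Psi\ge T$, or $s_k=0$ by (2). In both cases, $s_k/n_l+\eta s_k/k\le\Psi$. Consequently,

$$k-1\le\Psi n_u,\qquad s_k+k\le6\Psi n_l,\qquad \eta(s_k+k)/k\le2\Psi .$$

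Take $\epsilon=C\log(2K)\Psi\log^2(e+1/\Psi)$ with $C$ large. If $\epsilon\le1/2$, the conditions of Theorem 1 hold and the risk is at most $25\epsilon$. Otherwise that bound is trivial. Algorithm 1 does not use $\theta$.

Taking $\Psi=\eta+d/n_l+T$ proves the bound on the total risk. If $\eta\le\Gamma$, taking $\Psi=\Gamma$ proves the bound on $\mathcal E$.

It remains to treat $\eta>\Gamma$. The third term of $\Gamma$ must then equal $\sqrt{\eta v/n_u}$. So both $d/n_l$ and $v/n_u$ are at most $\beta_0=\Gamma^2/\eta$, where $\Gamma^2\le\beta_0\le\Gamma$. Put

$$\beta=C\log(2K)\beta_0\log(e+1/\Gamma).$$

If $\beta>1/2$, the claimed bound is trivial. Otherwise Theorem 2 applies and gives $\mathcal E=O(\log(2K)\,\Gamma\log(e+1/\Gamma))$. ∎

**Proof of Proposition 3.** On $\mathcal X=\mathbb N$, let the flagged regions be all subsets of $[m_j]$ of size at most $j$, for $j\le p$. Since $\binom{m_k}k\ge(m_k/k)^k$, we have $s_k\ge m_k$ for $k\le p$.

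Now consider a sequence of length $m=rk$, with $r\ge2$, that has at least $r^k$ detachable $k$-sets. Copies of an instance are flagged together, so each such set is determined by its distinct instances.

No set has at most $k/20$ distinct instances when $k<20$. When $k\ge20$, the number of such sets is at most $(20er)^{k/20}\le r^k/2$. So at least $r^k/2$ sets have more than $k/20$ distinct instances.

This is impossible if $k>20p$. Otherwise, their instances all lie in $[N]$, where $N=m_{\lceil k/20\rceil}$. Therefore

$$r^k/2\le\binom{N+k}k\le\Big(\frac{e(N+k)}k\Big)^k .$$

Since $k\le20p\le10N$, we obtain $m\le2e(N+k)\le60N$. ∎
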